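# On the Limits of the Lossless S-Procedure for Infinitely Many Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the lossless S-procedure of Khong and Su for countably many time-invariant quadratic forms can be extended. We consider families of forms that are assembled from a bounded class of scalar transfer functions and finitely many fixed weights, and that satisfy a uniform Slater condition. Firstly, the S-procedure is lossless for all such families if and only if the class is *narrow*, meaning that every flat spectrum can be imitated, as seen by the class, by one of arbitrarily small support. Every other class yields examples with two scalar signals in which the loss is arbitrarily large. Secondly, for classes defined by a bound on the mass of the impulse response over $[-T,T]$, the threshold is exactly $\sqrt T$. In particular, an $\mathcal L_p$ bound suffices if and only if $p<2$. Thirdly, a class that is not narrow must contain exponentially many, in $T$, members distinguishable on $[-T,T]$. Lastly, for signals satisfying the Zames-Falb inequalities at all lags, in any finite number of channels, we obtain an exact multiplier test for every bounded time-invariant quadratic specification.

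## 1 Introduction

The S-procedure replaces an implication between quadratic inequalities by a search for multipliers. It is the step that turns a description of uncertainty by integral quadratic constraints (IQCs) into a frequency-domain test [9], and it is called lossless when the search succeeds whenever the implication is true. In finite dimensions this is guaranteed only for one constraint, or two over the complex field [4]. Megretski and Treil [10] proved it for any finite number of time-invariant constraints on $\mathcal L_2[0,\infty)$; see [3,16] for abstract versions.

Important uncertainties require infinitely many IQCs. For instance, the Zames-Falb multipliers come from the inequalities
$$
\langle v,S_\tau w\rangle\le\langle v,w\rangle,\qquad \forall\tau\in\mathbb R, \tag{1}
$$
where $S_\tau$ is the delay by $\tau$. To study their necessity, Khong and Su [8, Section 2] extended the theorem of Megretski and Treil to a bounded sequence of multipliers $\Pi_k$. They assumed a uniform Slater condition and, for all admissible signals $f_1,f_2$,
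$$
\sup_k|\langle \Pi_kf_1,S_\tau f_2\rangle|\to0\quad\text{as }\tau\to\infty. \tag{2}
$$
This is the most general published theorem for infinitely many IQCs that we know of. It does not cover (1): condition (2) fails for unbounded lags, and the Slater condition fails for lags near zero. The necessity results of [8] accordingly use only the lags $1/\beta<|\tau|<\beta$. The number of constraints is also identified as a bottleneck in the discrete-time study [15]. Some restriction is to be expected, since frequency-dependent scalings are conservative for structured linear time-invariant (LTI) uncertainty [2].

This paper finds the weakest possible restriction on the class of scalar transfer functions from which the $\Pi_k$ are assembled. Under the uniform Slater condition, Theorem 7 shows that all problems built on a class are lossless exactly when the class is narrow, and that otherwise the loss is unbounded. The condition itself comes from Banach space theory, where Kadets, Shvidkoy and Werner [5, Section 6] used it to describe narrow operators on $L_1$. Its equivalence with losslessness appears to be new. The proofs in [8,10] decouple two signals by separating them in time. We separate them in frequency, an idea akin to the closely spaced sinusoids of Poolla and Tikku [11].

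Section 2 proves the characterisation. Section 3 derives sharp thresholds for the growth of the impulse responses, the number of constraints, and the number of unrestricted coefficients. Section 4 removes both cut-offs $\beta$ and $1/\beta$ from the S-procedure for (1), and Section 5 concludes.

### Notation and Preliminaries

Signals are real and vector-valued. We write $\mathcal L_2$ for the square-integrable signals on $\mathbb R$ and $\mathcal L_2[0,\infty)$ for those vanishing at negative times. A superscript gives the dimension when it matters. The shift is $(S_\tau f)(t)=f(t-\tau)$. The essentially bounded transfer functions of real, possibly noncausal, LTI operators form $\mathcal L_\infty$.

By conjugate symmetry, Fourier transforms and transfer functions need only be specified for $\omega>0$. Integrals without limits are over $\omega\in(0,\infty)$ unless another variable is shown, and transforms of signals are normalised so that $\langle f,g\rangle=\mathrm{Re}\int\hat f^*\hat g$. A *multiplier* is a Hermitian-valued $\Pi\in\mathcal L_\infty$, and $\sigma_\Pi(f):=\int\hat f^*\Pi\hat f$.

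A *band* is a measurable set $E\subset(0,\infty)$ of measure $0<|E|<\infty$. A *density on $E$* is a function $\rho\ge0$ that vanishes off $E$ and has $\int\rho=|E|$. We use the Pauli matrices
$$
X_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad X_2=\begin{bmatrix}0&-j\\j&0\end{bmatrix},\quad X_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
$$
which satisfy $\sum_i(\xi^*X_i\xi)^2=|\xi|^4$ for $\xi\in\mathbb C^2$.

A *problem* consists of a linear subspace $\mathcal H\subset\mathcal L_2^n[0,\infty)$ with $S_\tau\mathcal H\subset\mathcal H$ for $\tau\ge0$, and multipliers $\Pi_0,\Pi_1,\dots$ with $\sup_k\|\Pi_k\|<\infty$. Write $\sigma_k:=\sigma_{\Pi_k}$ and $\sigma(f):=(\sigma_k(f))_{k\ge0}\in\ell_\infty$. The problem is *regular* if $\inf_{k\ge1}\sigma_k(f^*)>0$ for some $f^*\in\mathcal H$. This is the Slater condition of [8]. The problem is *lossless* if the following are equivalent.

- **(S1)** $\sigma_0(f)\le0$ for every $f\in\mathcal H$ with $\sigma_k(f)\ge0$ for all $k\ge1$.
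- **(S2)** There is a positive linear functional $\nu$ on $\ell_\infty$ with $\sigma_0(f)+\nu\big((\sigma_k(f))_{k\ge1}\big)\le0$ for all $f\in\mathcal H$.

Such functionals are bounded, and they correspond to the nonnegative finitely additive measures used in [8]. Clearly (S2) implies (S1).

A *class* is a nonempty bounded set $\mathcal Z$ of scalar elements of $\mathcal L_\infty$. For integrable $g$, put
$$
\|g\|_{\mathcal Z}:=\sup_{Z\in\mathcal Z}\Big|\int Zg\Big|\le C_{\mathcal Z}\|g\|_1,\qquad C_{\mathcal Z}:=\max\Big\{1,\sup_{Z\in\mathcal Z}\|Z\|\Big\}.
$$

**Definition 1.** A sequence of multipliers, or a problem, is *built on $\mathcal Z$* if there are finitely many weights $W_1,\dots,W_r\in\mathcal L_\infty$ such that, for all $k$,
$$
\Pi_k=\sum_{i=1}^r\big(Z_{ki}W_i+Z_{ki}^*W_i^*\big),
$$
where each $Z_{ki}$ is a member of $\mathcal Z$ or a constant in $[-1,1]$.

Every problem is built on the class of the entries of its multipliers. Appending finitely many arbitrary multipliers preserves Definition 1, so it places no restriction on $\Pi_0$.

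**Definition 2.** A class $\mathcal Z$ is *narrow* if, for every band $E$ and every $\eta>0$, there is a density $\rho$ on $E$ with
$$
|\{\rho>0\}|<\eta\quad\text{and}\quad\|\rho-1_E\|_{\mathcal Z}<\eta.
$$

In the language of [5], $\rho-1_E$ is a balanced $\eta$-peak. Narrowness passes to subclasses and to scalar multiples.

## 2 Characterisation of the lossless classes

Four lemmas precede the main theorem. The first shows that a fixed amount of undetected deviation from a flat spectrum already forces narrowness. Iterations of this kind are familiar in the theory of narrow operators [12].

**Lemma 3.** *Each of the following conditions implies that $\mathcal Z$ is narrow.*

*(i) There is $\theta\in(0,1)$ such that, for every band $E$ and $\eta>0$, some density $\rho$ on $E$ satisfies $\|\rho-1_E\|_{\mathcal Z}<\eta$ and $\|\rho-1_E\|_1>\theta|E|$.*

*(ii) There is $c>0$ such that, for every band $E$, some sequence of real functions $|r_l|\le1$ satisfies $\int_E|r_l|\ge c|E|$, $\int_Er_l\to0$ and $\|r_l1_E\|_{\mathcal Z}\to0$.*

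**Proof.** Under (ii), rescaling $(1+r_l)1_E$ to a density gives (i) with $\theta=c/2$. So assume (i).

Both inequalities in (i) are strict, so $\rho$ may be taken to be a simple function. By the Cauchy-Schwarz inequality,
$$
\theta^2|E|^2\le\int_E(\sqrt\rho-1)^2\int_E(\sqrt\rho+1)^2\le 8|E|\Big(|E|-\int\sqrt\rho\Big).
$$
Hence $\int\sqrt\rho\le\alpha|E|$, where $\alpha:=1-\theta^2/8$.

Now let $\sum_la_l1_{E_l}$ be any simple density on $E$, with disjoint bands $E_l$. Replace each $1_{E_l}$ by a simple density on $E_l$ as above. This multiplies the integral of the square root by at most $\alpha$, and the change in $\|\cdot\|_{\mathcal Z}$ can be made arbitrarily small. Starting from $1_E$, for any $\eta\in(0,|E|)$ we reach in finitely many rounds a density with
$$
\|\rho-1_E\|_{\mathcal Z}<\eta,\qquad\int\sqrt\rho<\eta.
$$
The set $A:=\{\rho>1\}$ satisfies $|A|<\eta$ and $\int_{E\setminus A}\rho<\eta$. Rescaling $\rho1_A$ gives a density $\rho'$ that vanishes off $A$ and has $\|\rho'-\rho\|_1<2\eta$. Thus $\|\rho'-1_E\|_{\mathcal Z}<(1+2C_{\mathcal Z})\eta$. ∎

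Given a problem, define
$$
\mathcal K:=\{\sigma(f):f\in\mathcal H\},\qquad\mathcal N:=\{x\in\ell_\infty:\inf_kx_k>0\},
$$
and let $\bar{\mathcal K}$ be the norm closure of $\mathcal K$. The next lemma records two standard facts. The second is the separation argument of [8].

**Lemma 4.** *(i) Let $f_1,f_2\in\mathcal H$, and let $h\in\mathcal L_2$ satisfy $\hat h=\alpha_1\hat f_1+\alpha_2\hat f_2$ for measurable scalar functions $\alpha_1,\alpha_2$. Then $\sigma(h)\in\bar{\mathcal K}$.*

*(ii) A regular problem with convex $\bar{\mathcal K}$ is lossless.*

**Proof.** (i) Let $\tilde{\mathcal H}$ be the closure of the increasing union $\bigcup_{\tau\ge0}S_{-\tau}\mathcal H$. The map $\sigma:\mathcal L_2\to\ell_\infty$ is continuous and shift-invariant, so $\sigma(\tilde{\mathcal H})\subset\bar{\mathcal K}$. If $g\perp\tilde{\mathcal H}$, then $\langle g,S_\tau f_i\rangle=0$ for all $\tau\in\mathbb R$. Uniqueness of the Fourier transform gives $\hat g^*\hat f_i=0$ almost everywhere, whence $g\perp h$. Therefore $h\in\tilde{\mathcal H}$.

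(ii) Under (S1), the open convex cone $\mathcal N$ is disjoint from $\mathcal K$, and hence from $\bar{\mathcal K}$. The Hahn-Banach theorem gives a continuous linear functional $L$ that is strictly positive on $\mathcal N$ and nonpositive on $\bar{\mathcal K}$. It has the form $L(x)=\lambda x_0+\nu(x_1,x_2,\dots)$ with $\lambda\ge0$ and $\nu$ positive. If $\lambda=0$, then
$$
L(\sigma(f^*))=L(1,\sigma_1(f^*),\sigma_2(f^*),\dots)>0,
$$
which is impossible. Dividing by $\lambda$ gives (S2). ∎

**Lemma 5.** *For every problem built on a narrow class, $\bar{\mathcal K}$ is a convex cone.*

**Proof.** Since $\mathcal K$ is a cone, it suffices to show that $\sigma(f_1)+\sigma(f_2)\in\bar{\mathcal K}$ for $f_1,f_2\in\mathcal H$.

Fix $\eta>0$, and choose a band $E$ on which $\hat f_1$ is bounded and for which $\int_{E^c}|\hat f_1|^2<\eta$. Put $p_i:=\hat f_1^*W_i\hat f_1$. Partition $E$, up to a null set, into finitely many bands $E_l$ on which every $p_i$ is within $\eta/|E|$ of a constant $p_{il}$.

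By narrowness, there are densities $\rho_l$ on $E_l$ with
$$
\sum_l|p_{il}|\,\|\rho_l-1_{E_l}\|_{\mathcal Z}<\eta,\qquad i=1,\dots,r.
$$
Their supports can be taken so small that $\rho:=\sum_l\rho_l$ vanishes off a set $A$ with $\int_A|\hat f_2|^2<\eta$. Since $\int(\rho_l-1_{E_l})=0$ and $\|\rho-1_E\|_1\le2|E|$,
$$
\Big|\int Zp_i(\rho-1_E)\Big|\le(1+2C_{\mathcal Z})\eta,\qquad\forall Z\in\mathcal Z\cup[-1,1]. \tag{3}
$$

Define $h\in\mathcal L_2$ by $\hat h:=\sqrt\rho\,\hat f_1+1_{A^c}\hat f_2$. The two terms have disjoint supports, so
$$
\sigma_k(h)=\int\rho\,\hat f_1^*\Pi_k\hat f_1+\int_{A^c}\hat f_2^*\Pi_k\hat f_2.
$$
By (3) and the choices of $E$ and $A$,
$$
\|\sigma(h)-\sigma(f_1)-\sigma(f_2)\|_\infty\le\Big(2r(1+2C_{\mathcal Z})+2\sup_k\|\Pi_k\|\Big)\eta.
$$
As $\eta$ is arbitrary, Lemma 4(i) completes the proof. ∎

For the converse, we construct forms whose supremum detects all the energy of a signal in some band, although each form vanishes on average over two orthogonal flat signals.

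**Lemma 6.** *If $\mathcal Z$ is not narrow, there are a band $E$ and $2\times2$ multipliers $Q_1,Q_2,\dots$, built on $\mathcal Z$ and vanishing off $E$, such that*
$$
\int\operatorname{tr}Q_k=0\quad\forall k,\qquad\qquad\sup_k\sigma_{Q_k}(w)\ge\int_E|\hat w|^2\quad\forall w\in\mathcal L_2^2. \tag{4}
$$

**Proof.** Condition (i) of Lemma 3 fails for $\theta=1/6$. Hence there are $E$ and $\eta>0$ such that every density on $E$ with $\|\rho-1_E\|_{\mathcal Z}<\eta$ has $\|\rho-1_E\|_1\le|E|/6$. Every density has $\|\rho-1_E\|_1\le2|E|$.

Write $p^\circ:=\big(p-|E|^{-1}\int_Ep\big)1_E$ and $K:=2|E|/\eta$. The two bounds and homogeneity give
$$
\|p^\circ\|_1\le\tfrac16\|p\|_1+K\|p^\circ\|_{\mathcal Z} \tag{5}
$$
for every integrable $p\ge0$ that vanishes off $E$.

Since $L_1$ is separable, some countable subset of $\mathcal Z$ defines the same seminorm as $\mathcal Z$. Let $\Phi$ consist of the functions $\pm(\mathrm{Re}\,Z)^\circ$ and $\pm(\mathrm{Im}\,Z)^\circ$ for $Z$ in that subset. From $\int Zp^\circ=\int Z^\circ p$ we obtain
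$$
\|p^\circ\|_{\mathcal Z}\le2\sup_{\phi\in\Phi}\int\phi p.
$$
Consider the countable family
$$
\pm1_EX_i,\qquad\phi\,(I\pm X_i),\qquad i=1,2,3,\quad\phi\in\Phi. \tag{6}
$$
It is built on $\mathcal Z$, with finitely many constant multiples of $1_EX_i$ and $1_E(I\pm X_i)$ as weights. The trace of each member has integral zero.

Fix $w$, and let $q$ be the supremum of the forms of (6) at $w$. Put $e:=1_E|\hat w|^2$ and $s_i:=1_E\hat w^*X_i\hat w$. Then $e\pm s_i\ge0$, $|\int s_i|\le q$ and $\|(e\pm s_i)^\circ\|_{\mathcal Z}\le2q$. By (5),
$$
\|s_i\|_1\le\Big|\int s_i\Big|+\tfrac12\|(e+s_i)^\circ\|_1+\tfrac12\|(e-s_i)^\circ\|_1\le\tfrac16\|e\|_1+(1+2K)q.
$$
The identity $e^2=\sum_is_i^2$ implies $e\le\sum_i|s_i|$. Summing over $i$ therefore yields $\|e\|_1\le6(1+2K)q$. Multiplying (6) by $6(1+2K)$ gives the required $Q_k$. ∎

We can now state the main result.

**Theorem 7.** *For a class $\mathcal Z$, the following are equivalent:*

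*(i) $\mathcal Z$ is narrow;*

*(ii) every regular problem built on $\mathcal Z$ is lossless;*

*(iii) every regular problem built on $\mathcal Z$ with $\mathcal H=\mathcal L_2^2[0,\infty)$ is lossless.*

*Moreover, if $\mathcal Z$ is not narrow, there is a band $E$ with the following property. For every $\epsilon\in(0,1)$ there are regular constraints on $\mathcal L_2^2[0,\infty)$, built on $\mathcal Z$, such that for*
$$
\sigma_0(f)=\int_E|\hat f|^2-\gamma\|f\|^2
$$
*statement (S1) holds with $\gamma=\epsilon$, while (S2) fails for every $\gamma<1$.*

**Proof.** Lemmas 4 and 5 show that (i) implies (ii), and (ii) contains (iii). It remains to prove the last assertion, which also shows that (iii) implies (i).

Take $E$ and $Q_k$ from Lemma 6, and set
$$
\sigma_k(f):=\epsilon\|f\|^2-\sigma_{Q_k}(f),\qquad k\ge1. \tag{7}
$$
A unit-energy pulse $f^*$ of duration $\delta$ has $\int_E|\hat f^*|^2\le\delta|E|/\pi$. Taking $\delta$ small shows that the constraints are regular. By (4), they imply $\int_E|\hat f|^2\le\epsilon\|f\|^2$, which is (S1) with $\gamma=\epsilon$.

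Suppose (S2) holds for some $\gamma$. By shift invariance and continuity, it holds on all of $\mathcal L_2^2$. Apply it to $\hat f=(1_E,0)$ and to $\hat f=(0,1_E)$, and add the results. The terms in $Q_k$ cancel by (4), leaving
$$
2(1-\gamma)|E|+2\epsilon|E|\,\nu(1,1,\dots)\le0.
$$
Hence $\gamma\ge1$. ∎

The bound $\gamma=1$ holds without any constraints, so the multipliers in this example improve on nothing. The same happens in robust stability analysis.

**Corollary 8.** *If $\mathcal Z$ is not narrow, there are regular IQCs $\sigma_k(v,w)\ge0$ on $v,w\in\mathcal L_2^2[0,\infty)$, built on $\mathcal Z$, with the following properties. Every operator $v\mapsto w$ satisfying them has gain at most $1$, and every operator of sufficiently small gain satisfies them. Yet for no stable LTI plant $G$, not even $G=0$, is there a positive functional $\nu$ with*
$$
\nu\big((\sigma_k(Gw,w))_k\big)\le-\|w\|^2,\qquad\forall w\in\mathcal L_2^2[0,\infty).
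$$

**Proof.** Let $\sigma_k(v,w):=\|v\|^2-\int_{E^c}|\hat w|^2-\sigma_{Q_k}(w)$. Regularity follows by taking $w=0$. The two gain statements follow from (4) and $\sup_k\|Q_k\|<\infty$. The displayed inequality would extend to $w\in\mathcal L_2^2$. Summing it over $\hat w=(1_E,0)$ and $\hat w=(0,1_E)$ gives a nonnegative left-hand side and a negative right-hand side. ∎

**Remark 9.** Theorem 7 contains the S-procedure of [8] on linear subspaces $\mathcal H$. Assume (2), and let $R$ be the orthogonal projection onto the space $\tilde{\mathcal H}$ from Lemma 4. It commutes with shifts, so $R\in\mathcal L_\infty$. The multipliers $R\Pi_kR$ define the same forms on $\mathcal H$, and by density they satisfy (2) on all of $\mathcal L_2$.

Let $\mathcal Z$ be the class of their entries, which is closed under conjugation. Testing (2) on coordinate signals with transforms $1_E$ and $j1_E$ gives $\|e^{\pm j\omega\tau}1_E\|_{\mathcal Z}\to0$ as $\tau\to\infty$. Thus Lemma 3(ii) applies with $r_l=\cos l\omega$ for large $l$ and $c=1/4$.

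## 3 Sharp thresholds

### 3.1 Growth of the impulse responses

The *kernel* $z$ of a scalar $Z\in\mathcal L_\infty$ is its inverse Fourier transform as a distribution. Explicitly, for smooth compactly supported $\varphi:\mathbb R\to\mathbb C$,
$$
z(\varphi)=\int_{\mathbb R}Zg_\varphi\,d\omega,\qquad g_\varphi(\omega):=\frac1{2\pi}\int_{\mathbb R}\varphi(t)e^{j\omega t}dt. \tag{8}
$$
The functions $g_\varphi$ are dense in $L_1(\mathbb R)$, and $e^{j\omega\tau}g_\varphi=g_{S_\tau\varphi}$.

Given a nondecreasing $\kappa:[1,\infty)\to(0,\infty)$, let $\mathcal Z_\kappa$ consist of all $Z$ with $\|Z\|\le1$ whose kernel is a locally finite measure satisfying
$$
|z|([-T,T])\le\kappa(T),\qquad\forall T\ge1.
$$

**Theorem 10.** *The class $\mathcal Z_\kappa$ is narrow if and only if $\liminf_{T\to\infty}\kappa(T)/\sqrt T=0$.*

**Proof.** "⇐" We use the Rudin-Shapiro polynomials [13], defined for $N$ a power of two by $U_1=V_1=1$ and
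$$
U_{2N}=U_N+e^{jN\omega}V_N,\qquad V_{2N}=U_N-e^{jN\omega}V_N.
$$
They have $N$ coefficients, all equal to $\pm1$, and $|U_N|^2+|V_N|^2=2N$.

The real and imaginary parts of $U_N/\sqrt{2N}$ and $V_N/\sqrt{2N}$ are four real functions whose squares sum to $1$. Given a band $E$, one of them, denoted $r_N$, therefore satisfies $\int_E|r_N|\ge|E|/4$. Also,
$$
|r_N|\le1,\qquad r_N=\sum_{|l|<N}c_le^{jl\omega},\qquad|c_l|\le N^{-1/2}.
$$
If $\varphi$ is supported in $[-L,L]$, then (8) gives, for all $Z\in\mathcal Z_\kappa$,
$$
\Big|\int_{\mathbb R}Zr_Ng_\varphi\Big|=\Big|z\Big(\sum_lc_lS_l\varphi\Big)\Big|\le(2L+1)\|\varphi\|_\infty\frac{\kappa(N+L)}{\sqrt N}.
$$

Choose $T_i\to\infty$ with $\kappa(T_i)/\sqrt{T_i}\to0$, and powers of two $N_i\in(T_i/4,T_i/2]$. The right-hand side tends to zero along $N_i$. Since $|Zr_N|\le1$, approximating $1_E$ by $g_\varphi$ in $L_1(\mathbb R)$ gives $\|r_{N_i}1_E\|_{\mathcal Z_\kappa}\to0$. The same argument for $Z=1$, whose kernel has mass $1$, gives $\int_Er_{N_i}\to0$. Lemma 3(ii) now applies.

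"⇒" If the lower limit is positive, then $\kappa(T)\ge\delta\sqrt T$ for all $T\ge1$ and some $\delta\in(0,1]$. Let $E=(0,1)$. Every $Z$ with $|Z|\le\delta1_E$ for $\omega>0$ has $\|z\|_2\le\delta/\sqrt\pi$, so it belongs to $\mathcal Z_\kappa$ by the Cauchy-Schwarz inequality. Consequently,
$$
\|\rho-1_E\|_{\mathcal Z_\kappa}\ge\delta\|\rho-1_E\|_1\ge\delta
$$
for every density $\rho$ on $E$ with $|\{\rho>0\}|<1/2$. ∎

**Corollary 11.** *Let $1\le p\le\infty$. Every regular problem built on $\{Z:\|Z\|\le1,\ \|z\|_p\le1\}$ is lossless if and only if $p<2$.*

**Proof.** By Hölder's inequality, this class lies in $\mathcal Z_\kappa$ for $\kappa(T)=(2T)^{1-1/p}$, which is narrow when $p<2$. When $p\ge2$, it contains every $Z$ with $|Z|\le1_{(0,1)}$, since these have $\|z\|_2\le1$ and $\|z\|_\infty\le1$. It is then not narrow, as in the preceding proof. Apply Theorem 7. ∎

### 3.2 Number of constraints

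Next we bound from below the size of any class that permits a loss. Let $\tilde z\in\mathcal L_2$ be the kernel of $Z(j\omega)/(1+j\omega)$. Denote by $P_{\mathcal Z}(T,\epsilon)$ the largest number of members of $\mathcal Z$ whose functions $\tilde z$ are pairwise at least $\epsilon$ apart in $L_2[-T,T]$.

**Theorem 12.** *If $\mathcal Z$ is not narrow, there are $\epsilon,c>0$ such that $P_{\mathcal Z}(T,\epsilon)\ge e^{cT}$ for all sufficiently large $T$. The order is optimal: $\log P_{\mathcal Z}(T,\epsilon)=O(T)$ for every class and every $\epsilon>0$.*

**Proof.** Suppose that, for all $\epsilon,c>0$, we have $P_{\mathcal Z}(T,\epsilon)<e^{cT}$ for arbitrarily large $T$. We verify Lemma 3(ii) by the usual combination of random signs and a finite net.

Fix a band $E$ and $\eta>0$. Choose $\varphi$, supported in some $[-L,L]$, such that $g:=g_\varphi$ is within $\eta$ of $1_E$ in $L_1(\mathbb R)$. For large $T$, let $N:=\lfloor T-L\rfloor$ and
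$$
b_l(\omega):=\Big|\frac1N\sum_{a=0}^{N-1}e^{ja(\omega-2\pi l/N)}\Big|^2,\qquad l=0,\dots,N-1.
$$
These Fejér kernels sum to $1$, each has integral $2\pi/N$ over a period, and $\max_lb_l(\omega)\ge4/\pi^2$ for every $\omega$.

Let $r:=\sum_l\pm b_l$ with independent fair signs. Then $|r|\le1$ and $\mathbb E\,r(\omega)^2\ge16/\pi^4>1/7$. Hence, with probability at least $1/14$,
$$
\int_E|r|\ge\int_Er^2\ge|E|/14. \tag{9}
$$

Since $g$ decays rapidly, $|\int_{\mathbb R}Zb_lg|\le C_1/N$ for all $Z\in\mathcal Z\cup\{1\}$, with $C_1$ independent of $Z$, $l$ and $N$. Hoeffding's inequality, applied to the real and imaginary parts, gives $c_1>0$ such that for each such $Z$,
$$
\mathbb P\Big(\Big|\int_{\mathbb R}Zrg\Big|>\eta\Big)\le4e^{-c_1N}. \tag{10}
$$
Furthermore, $(1+j\omega)rg=g_\phi$ for a smooth $\phi$ supported in $[-T,T]$. By Plancherel's theorem, $\|\phi\|_2\le C_2$ with $C_2$ independent of $r$ and $N$. Thus
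$$
\Big|\int_{\mathbb R}(Z-Z')rg\Big|\le C_2\|\tilde z-\tilde z'\|_{L_2[-T,T]}. \tag{11}
$$

Take $\epsilon=\eta/C_2$, $c=c_1/2$, and a large $T$ with $P_{\mathcal Z}(T,\epsilon)<e^{cT}$. Apply (10) to $Z=1$ and to each member of a maximal $\epsilon$-separated subset of $\mathcal Z$. The total probability of these events is below $1/14$, so some $r$ satisfies (9) and avoids all of them. By (11),
$$
\Big|\int_EZr\Big|\le(2+C_{\mathcal Z})\eta,\qquad\forall Z\in\mathcal Z\cup\{1\}.
$$
Therefore $\mathcal Z$ is narrow.

For the upper bound, the transforms of the functions $\tilde z$ share a square-integrable majorant. These functions are thus bounded in $\mathcal L_2$, and $\|\tilde z-S_\tau\tilde z\|\to0$ uniformly as $\tau\to0$. Each is therefore within $\epsilon/4$ of a step function on one fixed uniform mesh. On $[-T,T]$, these step functions lie in a ball of fixed radius and dimension $O(T)$. Comparing volumes gives the claim. ∎

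### 3.3 Number of unrestricted coefficients

Theorem 7 concerns all problems built on a class. Particular problems can be lossless for an algebraic reason, related to the two-constraint theorem of Fradkov and Yakubovich [4]. Consider
$$
\Pi_k=A_k+\sum_{i=1}^d\lambda_{ki}W_i. \tag{12}
$$
Here the $A_k$ form a bounded sequence in a finite-dimensional space of multipliers, the $W_i$ are fixed multipliers, and the $\lambda_{ki}$ are arbitrary uniformly bounded real measurable functions of $\omega>0$.

**Proposition 13.** *Every regular problem of the form (12) is lossless if and only if $d\le2$.*

**Proof.** "⇐" Let $f_1,f_2\in\mathcal H$ and $F:=[\hat f_1\ \ \hat f_2]$. Write $X:=\sum_{i=1}^3s_iX_i$. At each frequency, the conditions $\operatorname{tr}(W_iFXF^*)=0$ are at most two real homogeneous linear equations in $s\in\mathbb R^3$. Choose a measurable solution with $|s(\omega)|=1$.

The matrices $I\pm X$ are positive semidefinite of rank one. With $r_l:=\operatorname{sgn}\sin l\omega$, we may therefore factor $I+r_lX=u_lu_l^*$ measurably and set $\hat h_l:=Fu_l$. Then
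$$
\sigma_k(h_l)-\sigma_k(f_1)-\sigma_k(f_2)=\int r_l\operatorname{tr}(A_kFXF^*).
$$
This tends to zero uniformly in $k$, because $r_l\to0$ in the weak-star sense and the $A_k$ are bounded in a finite-dimensional space. By Lemma 4, $\bar{\mathcal K}$ is convex and the problem is lossless.

"⇒" It suffices to treat $d=3$. Fix a band $E$. Let $\lambda_k$ be a weak-star dense sequence of measurable functions from $E$ to the unit ball of $\mathbb R^3$, extended by zero. The multipliers $Q_k:=\sum_i\lambda_{ki}X_i$ are traceless, and
$$
\sup_k\sigma_{Q_k}(w)=\int_E\Big(\sum_i(\hat w^*X_i\hat w)^2\Big)^{1/2}=\int_E|\hat w|^2.
$$
Thus (4) holds, and (7) gives a regular problem of the form (12) that is not lossless. ∎

The $2\times2$ anti-diagonal multipliers to which [8] applies its S-procedure have $d=2$. For those, (2) can simply be deleted. Two such uncertainty channels already give $d=4$, which is why the next section relies on narrowness.

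## 4 Extension to the Zames-Falb inequalities at all lags

Partition $f=(v,w,u)\in\mathcal L_2^n[0,\infty)$, where $v$ and $w$ have $m$ components each and $u$ collects any remaining signals. Put
$$
\chi(\tau):=\frac{\tau}{1+\tau^2},\qquad\psi(\tau):=\frac{\tau^2}{1+\tau^2}.
$$
Let $\mathcal M$ consist of the functions
$$
M(j\omega)=c+jq\omega+a\omega^2+\int_{\tau\ne0}\big(1-e^{-j\omega\tau}-j\omega\chi(\tau)\big)\,d\mu(\tau),
$$
where $a,c\ge0$, $q\in\mathbb R$, and $\mu$ is a nonnegative measure with $\int_{\tau\neq0}\psi\,d\mu<\infty$. This set contains the Zames-Falb multipliers for monotone nonlinearities, together with the Popov and Yakubovich terms $jq\omega$ and $a\omega^2$; see [1].

We use one direction of the Lévy-Khintchine theorem [14, Theorem 8.1]: for $M\in\mathcal M$ and $t\ge0$, the function $e^{-tM}$ has as its kernel a nonnegative measure of mass $e^{-tc}$.

**Theorem 14.** *Let $\Pi_0$ be any $n\times n$ multiplier. The following are equivalent:*

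*(i) $\sigma_{\Pi_0}(f)\le0$ for every $f\in\mathcal L_2^n[0,\infty)$ whose pairs $(v_i,w_i)$ all satisfy (1);*

*(ii) there are $M_1,\dots,M_m\in\mathcal M$ such that, for almost every $\omega$ and all $\xi=(\xi^v,\xi^w,\xi^u)\in\mathbb C^n$,*
$$
\xi^*\Pi_0(j\omega)\xi+\sum_{i=1}^m\mathrm{Re}\big\{\overline{\xi_i^v}\,M_i(j\omega)\,\xi_i^w\big\}\le0. \tag{13}
$$

**Proof.** "⇐" Let $f$ satisfy the constraints. Letting $\tau\to\infty$ in (1) gives $\langle v_i,w_i\rangle\ge0$. For $\epsilon>0$, the kernel of
$$
(1+\epsilon M_i)^{-1}=\int_0^\infty e^{-t}e^{-t\epsilon M_i}\,dt
$$
is a nonnegative measure of mass at most $1$. Put $w_i^\epsilon:=(1+\epsilon M_i)^{-1}w_i$. Averaging (1) against this measure gives
$$
\langle v_i,M_iw_i^\epsilon\rangle=\epsilon^{-1}\langle v_i,w_i-w_i^\epsilon\rangle\ge0.
$$
Integrating (13) then yields $\sigma_{\Pi_0}(v,w^\epsilon,u)\le0$. By dominated convergence, $w^\epsilon\to w$ in $\mathcal L_2$ as $\epsilon\to0$, and (i) follows.

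"⇒" Set $w:=(1+j\omega)^{-2}h$ and regard $g=(v,h,u)\in\mathcal L_2^n[0,\infty)$ as the free signal. Define $\sigma_0(g):=\sigma_{\Pi_0}(v,w,u)$ and
$$
p_i(g):=\langle v_i,\dot w_i\rangle,\qquad\sigma_{i,\tau}(g):=\frac{\langle v_i,\ w_i-S_\tau w_i-\chi(\tau)\dot w_i\rangle}{\psi(\tau)}.
$$
Let $\sigma(g)$ list $\sigma_0(g)$ and the $\sigma_{i,\tau}(g)$ for rational $\tau\ne0$. If $p(g)=0$ and all these $\sigma_{i,\tau}(g)$ are nonnegative, then (1) holds in every channel by continuity.

*Step 1: convexity.* The filter $(1+j\omega)^{-2}$ has kernel $k(t)=te^{-t}1_{t\ge0}$. Hence $\sigma_{i,\tau}$ pairs $v_i$ with the convolution of $h_i$ and
$$
\big(k-S_\tau k-\chi(\tau)\dot k\big)/\psi(\tau).
$$
These kernels are bounded in $L_1(\mathbb R)$. This is clear for $|\tau|\ge1$. For $|\tau|<1$, it follows from $|\tau-\chi(\tau)|\le|\tau|^3$ and
$$
\|k-S_\tau k-\tau\dot k\|_1\le\tfrac12\tau^2\operatorname{Var}(\dot k),
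$$
where the total variation $\operatorname{Var}(\dot k)$ is finite. By Theorem 10 and Lemma 5, the closure $\bar{\mathcal K}$ of the set of triples $(\sigma(g),p(g),\|g\|^2)$ is a convex cone.

*Step 2: no point $(y,0,s)\in\bar{\mathcal K}$ has $y\in\mathcal N$.* Otherwise there is a bounded sequence of signals $g$ along which $\sigma(g)\to y$ and $p(g)\to0$. Since $|\sigma_{i,1}(g)|\le3\|v_i\|\|\dot w_i\|$, the norms $\|\dot w_i\|$ are eventually bounded away from zero.

Subtract from each $v_i$ its orthogonal projection onto $\dot w_i$. This makes $p=0$ exactly, and the size $|p_i|/\|\dot w_i\|$ of the change tends to zero. Far along the sequence, the modified signals satisfy (1) and have $\sigma_0>0$, contradicting (i).

*Step 3: separation.* By Step 2, the convex set
$$
\mathcal C:=\{(y-x,p):(y,p,s)\in\bar{\mathcal K},\ x\in\mathcal N\}
$$
does not contain the origin. Taking $v_i$ proportional to $\dot w_i$ shows that every coordinate vector of $\mathbb R^m$, with either sign, is a value of $p(g)$. As $\bar{\mathcal K}$ is a convex cone, there is $B$ such that every $|p|\le1$ occurs in $\bar{\mathcal K}$ with $\|y\|_\infty\le B$. Hence $\mathcal C$ contains the open set $\{(x,p):\sup_kx_k<-B,\ |p|<1\}$.

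Some nonzero continuous linear functional is therefore nonpositive on $\mathcal C$. Its $\ell_\infty$ part is positive, because $(-\mathcal N)\times\{0\}\subset\mathcal C$. We obtain $\lambda\ge0$, a positive functional $\nu$ and $q\in\mathbb R^m$, not all zero, with
$$
\lambda\sigma_0(g)+\nu\big((\sigma_{i,\tau}(g))_{i,\tau}\big)+q^Tp(g)\le0,\qquad\forall g. \tag{14}
$$

Suppose $\lambda=0$. Let every $v_i$ and $w_i$ equal one nonzero smooth pulse $b$ supported in $(0,1)$. Then $p=0$, and
$$
\sigma_{i,\tau}=\frac{\|b-S_\tau b\|^2}{2\psi(\tau)}
$$
is bounded away from zero. Thus (14) forces $\nu=0$. It then forces $q=0$, since $p(g)$ takes all the signed coordinate vectors as values. This contradiction allows us to take $\lambda=1$.

*Step 4: identification of the multipliers.* For each $g$, the function $\tau\mapsto\sigma_{i,\tau}(g)$ extends continuously to $[-\infty,\infty]$. Its value is $-\frac12\langle v_i,\ddot w_i\rangle$ at $0$ and $\langle v_i,w_i\rangle$ at $\pm\infty$. By the Riesz representation theorem, $\nu$ acts on $m$-tuples of such functions through finite nonnegative measures $\nu_i$ on $[-\infty,\infty]$.

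Define $M_i\in\mathcal M$ by
$$
c=\nu_i(\{\pm\infty\}),\qquad a=\tfrac12\nu_i(\{0\}),\qquad q=q_i,\qquad d\mu=d\nu_i/\psi\ \text{ on }\mathbb R\setminus\{0\}.
$$
By Fubini's theorem, (14) reads $\sigma_0(g)+\sum_i\langle v_i,M_iw_i\rangle\le0$. This is a bounded time-invariant form in $g$. The inequality thus extends to $\mathcal L_2^n$ and holds at almost every frequency. Since $(1+j\omega)^{-2}$ never vanishes, (13) follows. ∎

**Remark 15.** For a stable LTI plant $G$, take $\sigma_{\Pi_0}(f)=\|w\|^2-\gamma^2\|v-Gw\|^2$. Theorem 14 then says that the smallest gain bound implied by (1), when finite, is attained by multipliers in $\mathcal M$.

The theorem concerns all signals satisfying (1). It does not assert that worst-case signals are generated by a causal operator or by a static nonlinearity. For scalar static nonlinearities in discrete time, the Zames-Falb test is known to be conservative [6], although it becomes exact after lifting to vector-valued nonlinearities [7].

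## 5 Conclusion

Under the uniform Slater condition, narrowness is the weakest hypothesis on a bounded class of scalar transfer functions that makes the S-procedure lossless for every countable family built on it. It replaces the decay condition of Khong and Su, and beyond it the loss is unbounded already for two scalar signals. For impulse responses the boundary lies at mass $\sqrt T$ on $[-T,T]$. The Zames-Falb kernels lie well inside this boundary, which leads to an exact test for their inequalities at all lags. A characterisation of the individual lossless problems over classes that are not narrow, of which Proposition 13 gives one type, remains open.
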